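# Local Extragradient Splitting: Sharp Communication Complexity of Distributed Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng and Mahdavi showed that Local SGDA attains a linear speedup on strongly-convex-strongly-concave problems with $n$ clients and $T$ samples per client. It uses $\tilde O(n)$ communication rounds on homogeneous data and $O(\sqrt{nT})$ rounds on heterogeneous data. Under the same assumptions, we show that the optimal number of rounds is
$$\frac{\ln\big(1+T\Delta/(\kappa^2\sigma^2)\big)}{\ln\frac{\kappa+1}{\kappa-1}}+\Theta(\kappa\ln n),$$
where $\kappa$ is the condition number, $\sigma^2$ the gradient variance and $\Delta$ the heterogeneity at the optimum. The upper bound comes from a local extragradient method. After $R\le\kappa$ rounds, its heterogeneity error is smaller than the best previous guarantee by a factor of order $R^2$. The lower bounds hold for all randomized protocols. When rounds are few and local work is unlimited, we determine the minimax error exactly.

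## 1 Introduction

Consider $n$ clients that jointly solve
$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}\Big\{F(x,y)=\frac1n\sum_{i=1}^nf_i(x,y)\Big\}.\tag{1}$$
Client $i$ can draw $T$ stochastic gradients of $f_i$, and the clients can synchronize $R$ times. Such problems arise in robust and adversarial learning on federated data, where synchronization is the scarce resource.

The main results of Deng and Mahdavi [1, Theorems 4.1 and 4.2] concern $L$-smooth, $\mu$-strongly-convex-strongly-concave $f_i$. They measure heterogeneity by the mean squared norm $\Delta$ of the local gradients at the saddle point, and they leave the best achievable rates open.

Two later results define the state of the art. On heterogeneous data, minibatch extragradient is near-optimal when $\Delta$ is unrestricted [2]. On homogeneous data, the number of rounds needed for a linear speedup lies between $\kappa/\ln n$ and $\kappa\ln n$, where $\kappa=L/\mu$ [3]. This leaves the following question: ***how much communication does (1) require at a given level of heterogeneity?***

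Put $q=\frac{\kappa-1}{\kappa+1}$, and let $D$ bound the initial distance to the saddle point. Our answer has three parts.

* **A faster rate.** A local method has heterogeneity error $O\big(\Delta q^R/(\mu^2\min\{R,\kappa\}^2)\big)$. No protocol improves this by more than a universal factor when $D^2\ge\Delta/\mu^2$.
* **An exact value.** If $2\mu R+\Delta/(2\mu RD^2)<L$ and local work is unlimited, the minimax error equals $(D^{-2}+4\mu^2R^2/\Delta)^{-1}$.
* **The cost of a linear speedup.** We prove the formula in the abstract. Its leading constant is exact as $T\to\infty$ with $\Delta>0$. On homogeneous data it reads $\Theta(\kappa\ln n)$, which closes the $\ln^2n$ gap in [3].

| Setting | Result | Error beyond $\sigma^2/(nT)$ | Rounds for linear speedup |
|---|---|---|---|
| Homogeneous | [1] | $\tilde O(\kappa^2\sigma^2/(TR))$ | $\tilde O(n)$ for fixed $\kappa$ |
| | [3] | $O(\sigma^2e^{-cR/\kappa}/T)$ | $\Omega(\kappa/\ln n)$ and $O(\kappa\ln n)$ |
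| | **Here** | as in [3] | $\Theta(\kappa\ln n)$ |
| Heterogeneous | [1] | $O(\kappa^2(\Delta+\sigma^2)/R^2)$ | $O(\sqrt{nT})$ for fixed $\kappa$ |
| | [2] | $\tilde O(D^2e^{-cR/\kappa})$ | $O(\kappa\ln(nTD^2/\sigma^2))$ |
| | **Here** | $O((\Delta/R^2+\sigma^2/T)e^{-cR/\kappa})$ | $\frac{\ln(1+T\Delta/(\kappa\sigma)^2)}{\ln(1/q)}+\Theta(\kappa\ln n)$ |

*Table 1: Mean squared distance to the saddle point, with $\mu=1$ and lower-order terms omitted.*

## 2 Prior Art

**Single Machine Minimax Optimization.** Our local solver is stochastic extragradient [4, 5] with the two-stage step sizes of Stich [6]. The outer iteration is relaxed Peaceman–Rachford splitting [7]. Its contraction factor $\sqrt q$ for strongly monotone Lipschitz operators appears in Giselsson [8].

Obtaining $1/R^2$ rates from a growing penalty goes back to Chambolle and Pock [9] and Davis and Yin [10]. Our treatment of inexact solves follows the hybrid extragradient idea of Solodov and Svaiter [11]. The scheme behind the upper half of Theorem 4.3(b) is, to our knowledge, the fast Douglas–Rachford method proposed for proximal minimization in [12]. We claim no novelty for that scheme. What is new there is a smooth saddle problem on which no protocol does better.

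**Distributed Minimax Optimization.** Beznosikov et al. [2] proved the minibatch bound in Table 1, together with a lower bound for linear-span methods that places no restriction on $\Delta$. Warm-starting their method from averaged local solutions replaces $D^2$ by $O((\Delta+\sigma^2/T)/\mu^2)$. This still lacks the factor $R^{-2}$. Drift-corrected local methods also converge linearly [13, 14].

Novoselov et al. [3, Theorem 4.3] proved the homogeneous case of our upper bound. For strongly monotone operators, they also showed that $c\kappa/\ln n$ rounds give no speedup. The nonconvex results of [1], improved in [15], are outside our scope.

**Local SGD.** For minimization, splitting with local solves appears in FedSplit [16] and in communication sliding [17]. The latter already combines a $1/R^2$ communication term with stochastic local steps. Lower bounds in terms of heterogeneity at the optimum were studied in [18].

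Our hard instances build on four known devices: bilinear chains [19], dividing a chain among clients [20], random rotations [21], and oracles that rarely reveal a coordinate [22, 3]. Cutoffs on a logarithmic scale appear in randomized saddle-point lower bounds in [23].

## 3 Local Extragradient Splitting

Write $z=(x,y)$ and $G_i=(\nabla_xf_i,-\nabla_yf_i)$. A bar denotes an average over clients. Given an operator $H$ with stochastic oracle $\hat H$, an *extragradient step* of size $\eta$ from $w$ computes a midpoint $a$ and a new point $w^+$:
$$a=w-\eta\hat H(w),\qquad w^+=w-\eta\hat H(a).$$
The routine $\mathrm{Solve}(H,\nu,M,w,\tau)$ starts at $w$ and takes $\tau$ steps of size $1/(3M)$. It then takes $\tau$ steps of sizes $2/(\nu t+6M)$, $t=0,\dots,\tau-1$, and returns the last point.

Split the rounds as $R=R_1+R_2$ with $R_1\ge1$. Let $m=\min\{R_1,\kappa\}$ and
$$\lambda_k=\min\Big\{\frac{\mu k}3,L\Big\},\quad \vartheta_k=\frac12\Big(1+\frac{R_1-k}{\kappa}\Big)^{-2},\quad \tau_k=\Big\lceil\frac{T\vartheta_k}{12m}+\frac{18L}{\lambda_k}\ln(eR_1)\Big\rceil .$$
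Set $\theta_k=1/2$ if $\lambda_k<L$, and $\theta_k=\vartheta_k$ otherwise.

**Algorithm 1.**

1. *One round.* Client $i$ runs $\mathrm{Solve}(G_i,\mu,L,0,\lfloor T/16\rfloor)$. Let $z_1$ be the average result, and set $u_{1,i}=0$.
2. *One round for each $k=1,\dots,R_1-1$.* Client $i$ forms
$$H_i(w)=G_i(w)-u_{k,i}+\lambda_k(w-z_k).$$
It runs $\mathrm{Solve}(H_i,\lambda_k,2L,z_k,\tau_k)$ and continues for $\tau_k$ steps of size $1/(\lambda_k\tau_k)$. Let $a_i$ be the average midpoint of these last steps, and $b_i$ the average of the samples of $G_i$ drawn at those midpoints. After communicating $\bar a$ and $\bar b$, set
$$z_{k+1}=z_k-\frac{2(1-\theta_k)}{\lambda_k}\bar b,\qquad u_{k+1,i}=u_{k,i}-2(1-\theta_k)\lambda_k(a_i-\bar a).$$
3. *At most $R_2$ rounds.* Output $\hat z=\mathrm{Solve}(\bar G,\mu,L,z_{R_1},\lfloor R_2/4\rfloor)$. Each evaluation of $\bar G$ takes one round and averages $\lfloor T/(4R_2)\rfloor$ samples per client. If $R_2<4$, output $z_{R_1}$.

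The vector $u_{k,i}$ estimates $G_i$ at the saddle point. Each client sends at most two vectors per round, and the method needs no knowledge of $\sigma$, $\Delta$ or $D$.

## 4 Strongly-Convex-Strongly-Concave Case

Throughout, $n\ge2$ and $\kappa\ge2$. The letters $c,C$ denote positive universal constants that may change from line to line.

**Assumption 1 (Curvature).** Each $f_i$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$.

**Assumption 2 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3 (Bounded Variance).** Each oracle call uses fresh independent randomness. It returns an unbiased estimate of $G_i(z)$ with mean squared error at most $\sigma^2$.

**Assumption 4 (Heterogeneity at Optimum).** The saddle point $z^*$ of $F$ satisfies $\|z^*\|\le D$ and $\frac1n\sum_i\|G_i(z^*)\|^2\le\Delta$.

In the notation of [1], $\Delta$ bounds $\Delta_x+\Delta_y$, and $\sigma^2$ is twice the variance bound per block. Assumptions 1 and 2 make each $G_i$ $\mu$-strongly monotone and $L$-Lipschitz.

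**Definition 1.** An *$(R,T)$-protocol* has $R$ rounds whose lengths are fixed in advance and sum to at most $T$. In a round of length $\tau$, each client makes $\tau$ adaptive oracle calls, after which all information is shared. Queries and the output are arbitrary measurable functions of the available information and a random seed. The *minimax error* is
$$\mathcal E(R,T)=\sup_{d_x,d_y}\ \inf_{\text{protocols}}\ \sup_{\text{instances}}\mathbb E\|\hat z-z^*\|^2,$$
over instances satisfying Assumptions 1–4. We write $\mathcal E_{\rm hom}$ when all clients have the same function and oracle.

**Main techniques.** We track the potential $\lambda_k^2\|z_k-z^*\|^2+\frac1n\sum_i\|u_{k,i}-G_i(z^*)\|^2$ in place of client drift. Up to noise, it stays bounded while $\lambda_k$ grows, which gives the factor $R^{-2}$. Afterwards it contracts by nearly $q$ per round. The relaxation $\theta_k$ absorbs the bias of the local solves, and it is small enough to cost only a constant factor in total. For the lower bounds, we prescribe how much of $\|z^*\|^2$ lies beyond each level of a chain and solve for the couplings.

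### 4.1 Convergence in homogeneous setting

**Theorem 4.1.** *If $T\ge\kappa$ and $D^2\ge\sigma^2/(\mu^2T)$, then*
$$\mathcal E_{\rm hom}(R,T)\ge\frac{c\,\sigma^2}{\mu^2T}\exp\Big(-C\sqrt{\frac{R\ln n}{\kappa}}\Big).$$

The proof is in Appendix B. For fixed $\alpha>0$ and large $n$, a speedup by a factor $n^\alpha$ therefore needs $\Omega(\alpha^2\kappa\ln n)$ rounds. The matching order $\kappa\ln n$ is attained in [3] and by the next theorem with $\Delta=0$.

### 4.2 Convergence in heterogeneous setting

**Theorem 4.2.** *Let Assumptions 1–4 hold and $T\ge C(R+\kappa)\ln^2(eR)$. Put $\Delta_T=\Delta+\mu^2D^2e^{-T/(48\kappa)}$. Then Algorithm 1 is an $(R,T)$-protocol, and*
$$\mathbb E\|\hat z-z^*\|^2\le\frac{C}{\mu^2}\left[\Big(\frac{\Delta_T\,q^{R_1}}{\min\{R_1,\kappa\}^2}+\frac{\sigma^2}{T}\Big)e^{-R_2/(12\kappa)}+\frac{\sigma^2}{nT}\right].$$

The proof is in Appendix A. Taking $R_1=\lceil R/2\rceil$ gives the rate in Table 1. Compared with [1], the heterogeneity term sheds its factor $\kappa^2$ and also decays geometrically. The next theorem shows that the heterogeneity term obtained with $R_1=R$ is optimal.

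**Theorem 4.3.** *Let $D,\Delta>0$ and $\sigma\ge0$.*

*(a) For all $R$ and $T$, we have $\mathcal E(R,T)\ge q^R\min\{D^2,\Delta/L^2\}$.*

*(b) If $2\mu R+\Delta/(2\mu RD^2)<L$, then*
$$\inf_T\mathcal E(R,T)=\Big(\frac1{D^2}+\frac{4\mu^2R^2}{\Delta}\Big)^{-1}.$$

*(c) If $D^2\ge\Delta/\mu^2$, then for all $R$ and $T$,*
$$\mathcal E(R,T)\ge\frac{\Delta\,q^R}{9\mu^2\min\{R,\kappa\}^2}.$$

The proof is in Appendix B. To combine these results, let $\sigma>0$ and set
$$\Lambda=\frac{T\Delta}{\kappa^2\sigma^2},\qquad R_1=\Big\lceil\kappa+\frac{\ln(1+\Lambda)}{\ln(1/q)}\Big\rceil,\qquad R_2=\lceil12\kappa\ln n\rceil .$$

**Corollary 4.4.** *There are universal constants $C_0,n_0$ with the following property. Let $n\ge n_0$, let $T$ satisfy the condition of Theorem 4.2 for $R=R_1+R_2$, and suppose that*
$$\Delta+\frac{\sigma^2}T\le\mu^2D^2\le\frac{\sigma^2}Te^{T/(48\kappa)}.$$
*Then the least $R^*$ with $\mathcal E(R^*,T)\le C_0\sigma^2/(\mu^2nT)$ satisfies*
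$$c\,\kappa\ln n\ \le\ R^*-\frac{\ln(1+\Lambda)}{\ln(1/q)}\ \le\ C\kappa\ln n .$$
*The same holds for $\mathcal E_{\rm hom}$ with $\Delta=\Lambda=0$.*

When $\mu^2D^2>\Delta$, the conditions on $T$ hold for all large $T$. The target $\sigma^2/(\mu^2nT)$ is the statistical rate with unlimited communication.

## 5 Conclusions and Path Forward

We determined the heterogeneity error for (1) up to a universal factor, and exactly in the regime of Theorem 4.3(b). We also determined the number of rounds needed for a linear speedup.

Some questions remain open. We do not identify the constant in front of $\kappa\ln n$, and Theorems 4.1 and 4.2 leave a gap for speedups of order $n^{o(1)}$. The lower bounds use very high dimension. Theorem 4.1 also uses state-dependent noise, and it does not cover oracles required to be gradients of smooth convex-concave sample losses.

# Appendix

Appendix A analyzes Algorithm 1, and Appendix B proves the remaining statements. Both use the inequalities $q\ge1/3$ and
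$$2/\kappa\le\ln(1/q)\le(1-q)/q\le4/\kappa .$$

## A Proof of the Upper Bound

### A.1 Overview of proof techniques

Equip tuples $a=(a_i)_{i\le n}$ with the inner product $\langle a,b\rangle=\frac1n\sum_i\langle a_i,b_i\rangle$, and identify a vector with the corresponding constant tuple. Write $G(a)=(G_i(a_i))_i$ and $u^*=G(z^*)$. Then $\bar u^*=0$ and $\|u^*\|^2\le\Delta$.

The algorithm maintains $\bar u_k=0$. Constant tuples are orthogonal to zero-mean tuples, so for either sign
$$V_k:=\lambda_k^2\|z_k-z^*\|^2+\|u_k-u^*\|^2=\|\lambda_k(z_k-z^*)\pm(u_k-u^*)\|^2.\tag{2}$$
Lemma A.1 analyzes the local solver. Lemma A.2 shows that the pair $(a,b)$ behaves like an exact local solution. Lemma A.3 turns this into a recursion for $V_k$.

### A.2 Proof of technical lemmas

**Lemma A.1.** *Let $H$ be $\nu$-strongly monotone and $M$-Lipschitz with zero $w^*$, and let its oracle have variance at most $\sigma^2$. Then $w'=\mathrm{Solve}(H,\nu,M,w,\tau)$ satisfies*
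$$\mathbb E\|w'-w^*\|^2\le e^{-\nu\tau/(3M)}\|w-w^*\|^2+\frac{27\sigma^2}{\nu^2\tau}.$$

*Proof.* Consider one step with $\eta\le1/(3M)$, and let $h=\hat H(a)$. For every $v$, pathwise,
$$2\eta\langle h,a-v\rangle=\|w-v\|^2-\|w^+-v\|^2+Y,\qquad Y=\|w^+-a\|^2-\|w-a\|^2.\tag{3}$$
Since $\mathbb E\|w^+-a\|^2\le3\eta^2(M^2\mathbb E\|w-a\|^2+2\sigma^2)$, we have
$$\mathbb EY\le6\eta^2\sigma^2-\tfrac23\mathbb E\|w-a\|^2.\tag{4}$$
Take $v=w^*$. Strong monotonicity gives $\mathbb E\langle h,a-w^*\rangle\ge\nu\mathbb E\|a-w^*\|^2$. Also $\eta\nu\|w-w^*\|^2\le2\eta\nu\|a-w^*\|^2+\frac23\|w-a\|^2$. Hence the mean squared errors $\delta_t$ obey
$$\delta_{t+1}\le(1-\eta\nu)\delta_t+6\eta^2\sigma^2.$$

After the first stage, the error is at most $e^{-\nu\tau/(3M)}\|w-w^*\|^2+2\sigma^2/(\nu M)$. In the second stage, with $t_0=6M/\nu$,
$$(t+t_0)^2\delta_{t+1}\le(t+t_0-1)^2\delta_t+24\sigma^2/\nu^2.$$
Telescope, and use $(t_0-1)^2/(\tau+t_0-1)^2\le\min\{1,t_0/(4\tau)\}$. ∎

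Now fix a round of stage 2, condition on the past, and drop the index $k$. Put
$$s=u+\lambda z,\qquad s^*=u^*+\lambda z^*,\qquad \mathsf e=b+\lambda a-s,$$
$$Q=\langle a-z^*,b-u^*\rangle,\qquad \varepsilon^2=e^{-\lambda\tau/(6L)}V+\sigma^2/\tau.$$
By (2), $V=\|s-s^*\|^2$.

**Lemma A.2.** *The following hold.*

1. $\mathbb E\|\mathsf e\|^2\le C\varepsilon^2$.
2. $\lambda\mathbb EQ\ge\lambda\mu\,\mathbb E\|a-z^*\|^2-C\varepsilon^2$.
3. *If $\lambda=L$, then $4L\,\mathbb EQ\ge(1-q)(1-\theta)V-C\varepsilon^2/\theta$.*

*Proof.* Let $w^*$ be the zero of $H(w)=G(w)+\lambda w-s$. Since $H(z^*)=s^*-s$, strong monotonicity gives $\lambda\|w^*-z^*\|\le\sqrt V$. Therefore $\lambda\|z-w^*\|\le2\sqrt V$.

Index the last $\tau$ steps by $t$, and write $\operatorname{avg}$ for the average over them. Denote their iterates by $w^t$, their midpoints by $a^t$, and the samples of $G(a^t)$ by $g^t$. Put $h^t=g^t+\lambda a^t-s$.

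Lemma A.1 gives $\lambda^2\mathbb E\|w^0-w^*\|^2\le27\varepsilon^2$. The step size $\eta=1/(\lambda\tau)$ is at most $1/(6L)$. Summing (3) and (4) with $v=w^*$ therefore gives
$$\lambda^2\mathbb E\|w^\tau-w^*\|^2+2\lambda^2\,\mathbb E\operatorname{avg}\|a^t-w^*\|^2\le33\varepsilon^2.$$
Since $\mathsf e=\operatorname{avg}h^t=\lambda(w^0-w^\tau)$, claim 1 follows. By Jensen's inequality, we also get $\lambda^2\mathbb E\|w^0-a\|^2\le C\varepsilon^2$.

Because (3) is pathwise, we may sum it with the random point $v=a$. This yields
$$\lambda\,\mathbb E\operatorname{avg}\langle g^t,a^t-a\rangle\le\lambda\,\mathbb E\operatorname{avg}\langle h^t,a^t-a\rangle\le\frac{\lambda^2}2\mathbb E\|w^0-a\|^2+\frac{3\sigma^2}\tau\le C\varepsilon^2.$$
Next, $Q=\operatorname{avg}\langle a^t-z^*,g^t-u^*\rangle-\operatorname{avg}\langle g^t,a^t-a\rangle$. With $A^t=a^t-z^*$ and $B^t=G(a^t)-u^*$, unbiasedness gives
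$$\lambda\mathbb EQ\ge\lambda\,\mathbb E\operatorname{avg}\langle A^t,B^t\rangle-C\varepsilon^2.\tag{5}$$
Claim 2 follows from $\langle A^t,B^t\rangle\ge\mu\|A^t\|^2$ and Jensen's inequality.

For claim 3, use also $\|B^t\|\le L\|A^t\|$:
$$\|B^t+LA^t\|^2\le2L(\kappa+1)\langle A^t,B^t\rangle=\frac{4L}{1-q}\langle A^t,B^t\rangle.$$
We have $\operatorname{avg}(B^t+LA^t)=s-s^*+\mathsf e-\xi$, where $\xi=\operatorname{avg}(g^t-G(a^t))$ satisfies $\mathbb E\|\xi\|^2\le\sigma^2/\tau$. Combine (5), Jensen's inequality and claim 1 with
$$\|s-s^*+\mathsf e-\xi\|^2\ge(1-\theta)V-\|\mathsf e-\xi\|^2/\theta.\qquad∎$$

**Lemma A.3.** *Let $V^+$ be the potential after the round. If $\lambda<L$, then $\mathbb EV^+\le V+C\varepsilon^2$. If $\lambda=L$, then*
$$\mathbb EV^+\le q(1+8\theta/\kappa)V+C\varepsilon^2/\theta.$$

*Proof.* Put $\gamma=1-\theta$ and $r=2(\bar b+\lambda(a-\bar a))$. Then $s^+:=u^++\lambda z^+=s-\gamma r$. Splitting tuples into constant and zero-mean parts gives
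$$2\langle r,b+\lambda a-s^*\rangle=\|r\|^2+4\lambda Q.$$
It follows that
$$\|s^+-s^*\|^2=V-4\gamma\lambda Q-\gamma\theta\|r\|^2+2\gamma\langle r,\mathsf e\rangle\le V-4\gamma\lambda Q+\|\mathsf e\|^2/\theta.\tag{6}$$

Suppose $\lambda<L$. Then $\gamma=1/2$ and $z^+=\bar a-\bar{\mathsf e}/\lambda$. Since $\lambda\ge\mu/3$, the next penalty satisfies $(\lambda^+)^2\le\lambda^2+\lambda\mu$. Thus
$$V^+\le\|s^+-s^*\|^2+\lambda\mu\|z^+-z^*\|^2\le V-2\lambda Q+2\lambda\mu\|a-z^*\|^2+8\|\mathsf e\|^2.$$
Apply claims 1 and 2 of Lemma A.2.

Suppose $\lambda=L$. Then $V^+=\|s^+-s^*\|^2$. Apply claims 1 and 3 to (6), and note that
$$1-(1-\theta)^2(1-q)\le q+2\theta(1-q)\le q(1+8\theta/\kappa).\qquad∎$$

### A.3 Proof of Theorem 4.2

*Budget.* The definitions give
$$\sum_{k<R_1}\vartheta_k\le\frac m2,\qquad\frac1{\vartheta_k}\le2R_1^2,\qquad\sum_{k<R_1}\frac L{\lambda_k}\le R_1+3\kappa\ln(eR_1).$$
Stage 2 uses $6\sum_k\tau_k\le T/4+O((R_1+\kappa)\ln^2(eR_1))\le T/2$ calls per client. Stages 1 and 3 use at most $T/4$ each.

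*Stage 1.* The zero of $G_i$ lies within $\|G_i(z^*)\|/\mu$ of $z^*$. Lemma A.1 therefore gives $\mathbb EV_1\le C(\Delta_T+\sigma^2/T)$.

*Stage 2.* By the choice of $\tau_k$,
$$\varepsilon_k^2\le(eR_1)^{-3}V_k+\frac{12m\sigma^2}{T\vartheta_k}.$$
Let $q_k=1$ for $k<3\kappa$, and $q_k=q$ otherwise. Both cases of Lemma A.3 imply
$$\mathbb EV_{k+1}\le q_k\Big(1+\frac{8\vartheta_k}\kappa+\frac C{R_1}\Big)\mathbb EV_k+\frac{Cm\sigma^2}{T\vartheta_k^2}.$$
The product of the factors in parentheses is bounded by a universal constant. Replacing every $q_k$ by $q$ costs at most a factor $q^{-3\kappa}\le e^{12}$. Hence
$$\mathbb EV_{R_1}\le Cq^{R_1}\mathbb EV_1+\frac{Cm\sigma^2}T\sum_{j=1}^{R_1-1}e^{-2j/\kappa}\Big(1+\frac j\kappa\Big)^4\le Cq^{R_1}\Delta_T+\frac{Cm^2\sigma^2}T.$$
Since $\lambda_{R_1}\ge\mu m/3$,
$$\mathbb E\|z_{R_1}-z^*\|^2\le\frac C{\mu^2}\Big(\frac{\Delta_Tq^{R_1}}{m^2}+\frac{\sigma^2}T\Big).$$

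*Stage 3.* If $R_2<4$, this already proves the theorem. Otherwise the pooled oracle has variance at most $8R_2\sigma^2/(nT)$, and Lemma A.1 with $\tau=\lfloor R_2/4\rfloor\ge R_2/8$ completes the proof. ∎

## B Proof of the Lower Bounds and the Exact Rate

### B.1 Overview of proof techniques

Both hard instances are built from numbers $E_0>E_1>\dots>E_N=0$. Their saddle point is
$$z^*=\sum_{k=1}^N\zeta_kp_k,\qquad\zeta_k=\sqrt{E_{k-1}-E_k}.\tag{7}$$
Here the $p_k$ are orthonormal, and they lie in the $x$-space for odd $k$ and in the $y$-space for even $k$. A protocol that discovers only $p_1,\dots,p_K$ has error at least $E_K$.

Consecutive levels are joined by coupling terms, which we call *links*. Lemma B.1 switches off the links that a query barely touches, at an arbitrarily small cost in curvature. Lemma B.2 then hides the undiscovered levels from any randomized protocol.

### B.2 Proof of technical lemmas

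Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. Let $\epsilon\in(0,1]$ and $\delta=\frac12e^{-2/\epsilon}$. A unit vector $v$ is *invisible* from $z$ if $\langle v,z\rangle^2<\delta(1+\|z\|^2)$.

For orthonormal $v,v'$ and $\psi\in C^2(\mathbb R^2)$, put $Pz=(\langle v,z\rangle,\langle v',z\rangle)$ and
$$\Gamma(z)=\chi\Big(\epsilon\ln\frac{\|Pz\|^2}{1+\|z\|^2}\Big),\qquad\Psi_{v,v'}(z)=\Gamma(z)\psi(Pz),$$
with $\Gamma=0$ where $Pz=0$.

**Lemma B.1.** *Suppose $\psi(0)=0$, $\nabla\psi(0)=0$ and $\|\nabla^2\psi\|\le M$. Then $\Psi=\Psi_{v,v'}$ is $C^2$, and the following hold.*

1. *$\Psi$ vanishes near every point from which both $v$ and $v'$ are invisible.*
2. *If $Pz\ne0$, then $\Psi=\psi\circ P$ near $z$ for all small $\epsilon$.*
3. *$\|\nabla^2\Psi-\Gamma\,\nabla^2(\psi\circ P)\|\le CM\epsilon$ everywhere.*
4. *If $\|\nabla\psi\|\le g$ everywhere, then $\|\nabla\Psi\|\le(1+C\epsilon)g$.*

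*Proof.* Regularity and claims 1 and 2 follow from the definition. Both $\ln\|Pz\|^2$ and $\ln(1+\|z\|^2)$ have gradient norm at most $2/\|Pz\|$ and Hessian norm at most $2/\|Pz\|^2$. Hence
$$\|\nabla\Gamma\|\le C\epsilon/\|Pz\|,\qquad\|\nabla^2\Gamma\|\le C\epsilon/\|Pz\|^2.$$
Now apply the product rule. For claim 3, use $|\psi(Pz)|\le M\|Pz\|^2$ and $\|\nabla\psi(Pz)\|\le M\|Pz\|$. For claim 4, use $|\psi(Pz)|\le g\|Pz\|$. ∎

Each instance is defined by a finite family of unit vectors that includes the $p_k$. Every vector lies in the $x$-space or the $y$-space. We take $d_x=d_y=d$ and rotate the two spaces by independent Haar orthogonal matrices. All oracle coins are drawn in advance.

**Lemma B.2.** *Suppose the instance is admissible with saddle point (7) for all small $\epsilon$, uniformly in $d$ and in the rotations. Assign to each query, and to the output, a subfamily of* known *vectors whose indices depend only on the coins. Call a vector of the family* hidden *if it is orthogonal to all known ones. Suppose there are surrogate oracle answers such that:*

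* *in the run with surrogate answers, each query and the output is a function of its known vectors, the coins and the seed;*
* *a surrogate answer equals the true answer whenever all hidden vectors are invisible from the query.*

*If $p_{K+1},\dots,p_N$ are hidden at the output, where $K$ depends only on the coins, then the minimax error is at least $\mathbb E[E_K]$.*

*Proof.* We may project the output onto the ball of radius $\|z^*\|=\sqrt{E_0}$, since this cannot increase the error.

Consider a query or the output $z$ in the surrogate run. Condition on the coins, the seed and the known vectors. A hidden vector is then uniform on the unit sphere of a subspace of dimension at least $d-N_0$, where $N_0$ is the size of the family. By Markov's inequality, it is visible from $z$ with probability at most $1/(\delta(d-N_0))$.

By a union bound, every hidden vector is invisible from the corresponding point, except with probability at most $(nT+1)N_0/(\delta(d-N_0))$. On that event, induction over the calls shows that the true and surrogate runs coincide. Projecting onto $p_{K+1},\dots,p_N$ gives
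$$\|\hat z-z^*\|\ge\sqrt{E_K}-\sqrt{N\delta(1+E_0)}.$$
These estimates are uniform over protocols, and the worst rotation is at least as hard as a random one. Let $d\to\infty$, and then $\epsilon\to0$. ∎

### B.3 Proof of Theorem 4.1

Assume $\sigma>0$, since otherwise there is nothing to prove.

*A link with bounded gradient.* Fix a smooth compactly supported $\phi$ with $\phi(a)=a$ on $[-2,2]$. Fix a smooth convex $h$ that vanishes on $[-1,1]$, has compactly supported $h''$, and satisfies $h''\ge\|\phi\|_\infty|\phi''|$. Then
$$\psi_1(a,b)=\phi(a)\phi(b)+h(a)-h(b)$$
is convex in $a$, concave in $b$, and equal to $ab$ on $[-1,1]^2$. Its gradient and Hessian are bounded by a universal constant $M\ge1$.

*The function.* Set
$$\nu=\frac{5\mu}4,\quad A=10M,\quad\rho=e^{-A/\kappa},\quad t=\sqrt{2+\frac{R\ln n}\kappa},\quad E_0=\frac{\sigma^2e^{-t}}{A\mu^2T}.$$
Choose $N>2+\kappa t$ with $\rho^{N-1}\le1-\rho$, and let $E_k=E_0\rho^k$ for $k<N$. Then $\zeta_k\le\omega:=\sqrt{E_0(1-\rho)}$ for every $k$. Using $\psi=\omega^2\psi_1(\cdot/\omega)$, give every client the function
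$$f(z)=\frac\nu2(\|x\|^2-\|y\|^2)-\frac{\nu E_0}{\zeta_1}\langle p_1,z\rangle+\sum_{k=1}^{N-1}(-1)^{k+1}\ell_k\Psi_{p_k,p_{k+1}}(z),$$
where
$$\ell_k=\frac{\nu E_k}{\zeta_k\zeta_{k+1}}\le\frac{\nu\sqrt\rho}{1-\rho}\le\frac{\nu\kappa}A=\frac L{8M}.$$

Before the cutoff, each signed link is convex in $x$ and concave in $y$. Links of equal parity act on orthogonal planes. By Lemma B.1(3), $f$ is therefore $(\nu-O(\epsilon))$-strongly-convex-strongly-concave, and
$$\|\nabla^2f\|\le5L/8+L/4+O(\epsilon).$$
So Assumptions 1 and 2 hold for small $\epsilon$.

By Lemma B.1(2), the operator of $f$ at the point (7) equals $\sum_k\nu\zeta_k^{-1}(\zeta_k^2+E_k-E_{k-1})p_k=0$. Hence (7) is the saddle point, and $\|z^*\|^2=E_0\le D^2$.

*The oracle.* Let $k(z)$ be the largest $k$ such that $p_k$ is visible from $z$, or $0$ if there is none. Draw $\xi\sim\mathrm{Bernoulli}(\pi)$ with $\pi=\kappa e^{-t}/T\le1$. Return the operator of $f$ with the contribution of link $k(z)$, if that link exists, multiplied by $\xi/\pi$.

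This estimate is unbiased. By Lemma B.1(4), each link has gradient norm at most $2M\omega\ell_k\le L\omega/4$ for small $\epsilon$. Since $1-\rho\le A/\kappa$, the variance is at most $L^2\omega^2/(16\pi)\le\sigma^2$.

*Progress.* Give each client a level, initially $1$. The level increases by $\xi$ after each call, up to a maximum of $N$. At a synchronization, all levels are raised to the largest one.

At level $j$, the known vectors are $p_1,\dots,p_j$. The surrogate oracle computes $k(z)$ among these vectors only, and deletes all links with index above $k(z)$. Its answer depends on the rotations only through $p_k$ with $k\le j+\xi$. By Lemma B.1(1), the answer is correct when $p_{j+1},\dots,p_N$ are invisible. Thus Lemma B.2 applies with $K$ equal to the final level.

We have $K-1\le\sum_{j\le R}\max_iX_{i,j}$, where the $X_{i,j}\sim\mathrm{Bin}(T_j,\pi)$ are independent and $T_j$ is the length of round $j$. For any choice of round lengths,
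$$\mathbb Ee^{t(K-1)}\le\prod_{j\le R}n\exp(\pi T_je^t)\le n^Re^\kappa .$$
Markov's inequality gives $\Pr(K>1+\kappa t)\le n^Re^{\kappa-\kappa t^2}=e^{-\kappa}\le\frac12$. Therefore
$$\mathcal E_{\rm hom}(R,T)\ge\tfrac12E_0\rho^{1+\kappa t}\ge\frac{c\sigma^2}{\mu^2T}e^{-(A+1)t}.$$
The theorem follows from $t\le\sqrt2+\sqrt{R\ln n/\kappa}$. ∎

### B.4 Proof of Theorem 4.3

*The functions.* Let $N=R+1$ and $\nu>\mu$. For $k\le R$, choose $\alpha_k,\beta_k>0$ with $\alpha_k^2+\beta_k^2=1$. Put $\alpha_N=1$ and $\beta_N=0$.

Take mutually orthogonal three-dimensional subspaces $W_1,\dots,W_N$, lying in the $x$-space for odd $k$ and in the $y$-space for even $k$. In $W_k$, choose a unit vector $p_k$ and unit vectors $d_{k,1},\dots,d_{k,n}\perp p_k$ that sum to zero. Equally spaced points on a circle will do. Define the orthonormal pair
$$v_{k,i}=\alpha_kp_k+\beta_kd_{k,i},\qquad w_{k,i}=\beta_kp_k-\alpha_kd_{k,i}.$$
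The idea is that client $i$ can discover $v_{k,i}$ alone, but must communicate to find $w_{k,i}$.

With $\psi(a,b)=ab$, let
$$f_i(z)=\frac\nu2(\|x\|^2-\|y\|^2)-\frac{\nu E_0}{\alpha_1\zeta_1}\langle v_{1,i},z\rangle+\sum_{k=1}^R(-1)^{k+1}\ell_k\Psi_{w_{k,i},v_{k+1,i}}(z),$$
where
$$\ell_k=\frac{\nu E_k}{\beta_k\zeta_k\,\alpha_{k+1}\zeta_{k+1}}.$$
The oracles are exact.

The links of one client act on orthogonal planes, and each couples an $x$-direction with a $y$-direction. By Lemma B.1(3), the Jacobian of $G_i$ is $\nu I$, plus a skew matrix of norm at most $\max_k\ell_k$, plus $O(\epsilon)$. So Assumptions 1 and 2 hold for small $\epsilon$ provided that
$$\nu^2+\max_k\ell_k^2<L^2.\tag{8}$$

For small $\epsilon$ and $k\le R$, the $W_k$-component of $G_i$ at the point (7) is
$$\nu\zeta_kp_k+\frac{\nu E_k}{\beta_k\zeta_k}w_{k,i}-\frac{\nu E_{k-1}}{\alpha_k\zeta_k}v_{k,i}=-\frac\nu{\zeta_k}\Big(\frac{\alpha_k}{\beta_k}E_k+\frac{\beta_k}{\alpha_k}E_{k-1}\Big)d_{k,i}.$$
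The $W_N$-component is $\nu(\zeta_N-E_R/\zeta_N)p_N=0$. These components average to zero over $i$, so (7) is the saddle point. Its squared norm is $E_0$, and its heterogeneity is
$$\Delta'=\nu^2\sum_{k=1}^R\frac{(\alpha_kE_k/\beta_k+\beta_kE_{k-1}/\alpha_k)^2}{E_{k-1}-E_k}.\tag{9}$$

*Progress.* In round $j$, the known vectors of client $i$ are $v_{j,i}$ and all family vectors in $W_1,\dots,W_{j-1}$. The surrogate oracle deletes the links $k\ge j$. The retained terms involve only known vectors. Both vectors of every deleted link are hidden, because $w_{j,i}\perp v_{j,i}$.

At the output, the known vectors are those in $W_1,\dots,W_R$. Lemmas B.1(1) and B.2 now give
$$\mathcal E(R,T)\ge E_R\quad\text{whenever (8) holds, }E_0\le D^2\text{ and }\Delta'\le\Delta.\tag{10}$$

**Part (a).** Take $\nu\in(\mu,L)$, $1<h<L/\nu$ and $\rho=\frac{h-1}{h+1}$. For $k\le R$, let $\alpha_k=\beta_k=1/\sqrt2$ and $E_k=\rho^k\min\{D^2,\Delta/L^2\}$.

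Then $\ell_k^2=\nu^2(h^2-1)$ for $k<R$, and $\ell_R^2=\nu^2(h-1)$. So (8) holds. By (9), $\Delta'=\nu^2h^2(E_0-E_R)\le\Delta$. Apply (10), and let $\nu\downarrow\mu$ and $h\uparrow\kappa$.

**Part (b), lower bound.** In this part, redefine the penalties and choose
$$\lambda_k=\frac{\Delta}{2\nu RD^2}+2\nu k,\qquad E_k=\frac{D^2\lambda_0}{\lambda_k},\qquad\frac{\beta_k^2}{\alpha_k^2}=\frac{E_k}{E_{k-1}}\qquad(k\le R).$$
Each level contributes $4\nu^2/(E_k^{-1}-E_{k-1}^{-1})=\Delta/R$ to (9). Thus $\Delta'=\Delta$ and $E_0=D^2$. Moreover,
$$\beta_k^2\zeta_k^2=\frac{\nu E_k}{\lambda_k-\nu},\qquad\alpha_{k+1}^2\zeta_{k+1}^2\ge\frac{\nu E_k}{\lambda_k+\nu},$$
with equality in the second relation for $k<R$. Hence $\nu^2+\ell_k^2\le\lambda_k^2\le\lambda_R^2$.

By hypothesis, $\lambda_R<L$ when $\nu$ is close to $\mu$, so (8) holds. Since $E_R=(D^{-2}+4\nu^2R^2/\Delta)^{-1}$, the bound follows from (10) as $\nu\downarrow\mu$.

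**Part (b), upper bound.** Use the same $\lambda_k$ with $\nu=\mu$, and the tuple notation of Appendix A. Start from $z_0=0$ and $u_0=0$. In round $k+1$, the clients solve $G(a)+\lambda_ka=u_k+\lambda_kz_k$. They then set $b=u_k+\lambda_k(z_k-a)$ and
$$z_{k+1}=\bar a-\bar b/\lambda_{k+1},\qquad u_{k+1}=b-\bar b-\lambda_{k+1}(a-\bar a).$$

Suppose first that the solves are exact, so that $b=G(a)$. Put $A=a-z^*$ and $B=b-u^*$. By (2), $V_k=\|\lambda_kA+B\|^2$ and $V_{k+1}=\|\lambda_{k+1}A-B\|^2$. Hence
$$V_k-V_{k+1}=2(\lambda_k+\lambda_{k+1})\big(\langle A,B\rangle-\mu\|A\|^2\big)\ge0.$$
Since $V_0\le\lambda_0^2D^2+\Delta=\lambda_0\lambda_RD^2$, we obtain $\|z_R-z^*\|^2\le D^2\lambda_0/\lambda_R$. This is the stated value.

For finite $T$, replace $a$ by the output $\tilde a$ of Solve, started at $z_k$ with constants $(\lambda_k,2L)$ and $\tau=\lfloor T/(4R)\rfloor$. This changes $\sqrt{V_{k+1}}$ by at most $(\lambda_k+\lambda_{k+1})\|\tilde a-a\|$. As in Lemma A.2, $\lambda_k\|z_k-a\|\le2\sqrt{V_k}$. Lemma A.1 then gives
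$$\mathbb E\|\tilde a-a\|^2\le o(1)\,(1+\mathbb EV_k)\qquad(T\to\infty),$$
uniformly over instances and dimensions. Induction over the $R$ rounds yields $\mathbb EV_R\le\lambda_0\lambda_RD^2+o(1)$.

**Part (c).** If $2R+1\le\kappa$, the hypothesis of (b) holds, and the value in (b) is at least $\Delta/(5\mu^2R^2)$. Otherwise $\kappa\le3\min\{R,\kappa\}$, and (a) gives the claim. ∎

### B.5 Proof of Corollary 4.4

With the stated $R_1$ and $R_2$, we have $\Delta_Tq^{R_1}/\kappa^2\le2\sigma^2/T$ and $e^{-R_2/(12\kappa)}\le1/n$. Theorem 4.2 then gives error at most $C_0\sigma^2/(\mu^2nT)$ for a universal $C_0$. So $R^*\le R_1+R_2$, which is the upper bound.

Homogeneous instances satisfy Assumption 4 for every $\Delta$. Theorem 4.1 therefore gives $R^*\ge c\kappa\ln n$ once $n_0$ is large enough. If $\Lambda<1$, then $\ln(1+\Lambda)/\ln(1/q)\le\kappa$, and the lower bound follows after enlarging $n_0$.

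If $\Lambda\ge1$, Theorem 4.3(a) gives $q^{R^*}\Lambda\le C_0/n$. Hence
$$R^*\ln(1/q)\ge\ln(1+\Lambda)+\ln\frac n{2C_0}.$$
Since $\ln(1/q)\le4/\kappa$, the lower bound follows for $n\ge(2C_0)^2$. ∎
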